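# Irrevocable Online Embeddings for Matérn Gaussian Process Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online Gaussian process latent variable model (GPLVM) gives each observation its latent coordinates on arrival and never revises them. We show that this restriction costs little. The setting is a Matérn kernel with Sobolev order $s$, latent space $[0,1]^d$, and any bounded stream of known length $T$ in $\mathbb R^D$ that is fixed in advance. For $D=T^{o(1)}$, a randomized online algorithm matches in expectation the reconstruction error of the best embedding and decoder in hindsight under a given norm bound. It uses the same latent dimension and a single decoder that exceeds the bound by a factor $T^{o(1)}$. With a suitable kernel magnitude, its regret against decoders of bounded norm is $T^{d/(2s+d)+o(1)}$. For $D\gg\log T$, no embedding in this model attains a smaller exponent in the worst case. This version takes time exponential in $D$. A second version works in every dimension. For fixed $\epsilon,\delta>0$, it runs in time $D\cdot\mathrm{poly}(T)$ and loses factors $1+\epsilon$ in error and $O(T^\delta)$ in norm. We also show that greedy embedding can have linear regret, and that for $d=s=1$ every online algorithm must lose an unbounded factor in norm.

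**Index Terms:** Gaussian processes, latent variable models, online dimensionality reduction, regret analysis

## 1 Introduction

The GPLVM explains high-dimensional observations as noisy values of a smooth map, the *decoder*, at unobserved low-dimensional inputs [1]. Lu, Karanikolas and Giannakis [2] developed an incremental ensemble version, in which every expert embeds the current observation and then updates its posterior. Their regret analysis concerns supervised learning. They give no guarantee for the latent variable model.

The two problems differ in a basic way. A supervised learner is told the inputs, so early mistakes do not damage its later fit. An embedder creates its own inputs. Two observations placed close together today may force the decoder to be rough tomorrow. It is therefore unclear whether any online rule can approach the batch GPLVM, which arranges all inputs with the whole stream in view.

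This paper proves that such a rule exists for every Matérn kernel and every latent dimension. The data need not be random or lie near a manifold, and the benchmark decoder may intersect itself.

### 1.1 Related works

**Online GPs and GPLVMs.** With observed inputs, GP regression has worst-case regret bounded by a squared norm plus a log-determinant [3]. Online GPLVMs [2], [4] use local optimization and are evaluated empirically. The data-fit part of their objective is that of regularized principal manifolds [5].

**Irrevocable representations.** Online PCA admits worst-case guarantees when extra coordinates are allowed [6], [7], and online $k$-means does when extra centers are allowed [8]. These results concern linear or piecewise constant decoders. Online metric embedding [9] controls pairwise distortion, which is a different objective.

**Manifold fitting.** Guedj and Li [10] prove regret bounds for sequential principal curves. Their curve may change at every slot, and observations receive no permanent coordinates. Streaming manifold methods include [11], [12]. Fefferman, Mitter and Narayanan [13] test offline whether data lie near a manifold of bounded volume and reach, in time exponential in the volume. We know of no earlier guarantee that compares irrevocable coordinates with the best smooth decoder on arbitrary streams.

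**Tools.** Our selection rules build on the pick-a-winner problem of [14] and the greedy cascade of [15]. Composition of online budgeted algorithms also appears in [16], and multiscale polynomial experts appear in supervised regression [17]. Our dimension-free argument combines barycentric spanners [18], a coreset iteration as in [19], and the passing of polynomial constraints between scales used in Whitney interpolation [20]. The adaptation to an unknown norm is in the spirit of [21].

### 1.2 Contributions

The upper bounds hold in expectation, for bounded streams fixed in advance and a known horizon.

- **c1)** For $D=T^{o(1)}$, irrevocability costs a factor $T^{o(1)}$ in decoder norm and $O(1/T)$ in total squared error (Theorem 1).
- **c2)** For every $D$ and fixed $\epsilon,\delta>0$, polynomial time suffices for factors $O(T^\delta)$ in norm and $1+\epsilon$ in error (Theorem 1).
- **c3)** Up to these factors, the supervised GP regret bound remains valid when the inputs are never observed (Theorem 2). The resulting exponent is optimal when $C\log T\le D\le T^{o(1)}$ (Theorem 3).
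- **c4)** Greedy embedding with fixed hyperparameters can have linear regret (Proposition 1). For $d=s=1$, every online rule loses a factor $\Omega(\log T/\log\log T)$ in squared norm (Theorem 4).

**Notation.** Norms are averaged over output channels. Thus $|y|^2=D^{-1}\sum_jy_j^2$ for $y\in\mathbb R^D$, and $\|f\|^2=D^{-1}\sum_j\|f_j\|_{\mathcal H}^2$ for a decoder with components in the reproducing kernel Hilbert space (RKHS) $\mathcal H$. For a matrix $W$ with columns $w_i\in\mathbb R^D$, $\|W\|^2=\sum_i|w_i|^2$. The Euclidean norm is $\|\cdot\|_2$, and $a_+=\max(a,0)$. Positive constants $c,C$ may change between occurrences. They depend only on the kernel, and also on $\delta$ where that parameter is present.

## 2 Preliminaries and background

### 2.1 The online GPLVM

Let $y_{tj}=f_j(x_t)+n_{tj}$, with independent $f_j\sim\mathcal{GP}(0,\sigma_\theta^2\kappa)$ and $n_{tj}\sim\mathcal N(0,\sigma_n^2)$. Put $\lambda=\sigma_n^2/\sigma_\theta^2$. We take the latent prior to be uniform on $[0,1]^d$, in place of the Gaussian prior of [1], [2].

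At slot $t$, an online embedder sees $y_t$ and outputs $\hat x_t\in[0,1]^d$. Its loss is $-D^{-1}\log p(y_t\mid y_{1:t-1},\hat x_{1:t})$. By the chain rule, these losses add up to the batch GPLVM objective at $\hat X=(\hat x_t)$.

For a decoder $f$ and an embedding $X$, define

$$L(f,X)=\sum_{t=1}^T|y_t-f(x_t)|^2,\qquad \Lambda(X)=\min_f\{L(f,X)+\lambda\|f\|^2\}.$$

The regret is the cumulative loss minus the per-channel negative log-likelihood of a benchmark $(f,X)$. The Gaussian marginal likelihood formula gives

$$\mathcal R(f,X)=\frac{\Lambda(\hat X)-L(f,X)}{2\sigma_n^2}+\frac12\log\det(I+K_{\hat X}/\lambda),\tag{1}$$

where $K_{\hat X}=[\kappa(\hat x_t,\hat x_{t'})]$. Both $f$ and $X$ may be chosen in hindsight. We assume the following.

- **(as1)** $\kappa$ is a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$ and $\kappa(x,x)=1$.
- **(as2)** The stream is fixed in advance, $|y_t|\le1$, and $T\ge16$ is known.
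- **(as3)** $1/T\le\lambda\le T$.

The *greedy* embedder minimizes the current loss. It is the estimation step of [2] for an exact GP with uniform latent prior and no batch initialization.

**Proposition 1.** *Let $\sigma_n=\sigma_\theta=1$. If all $|y_t|\le1/5$, the greedy embedder sends the whole stream to one point. For even $T$, its regret can be at least $T/50$ against a decoder of norm at most $C$.*

**Proof:** See Sec. 7.1.

### 2.2 Local polynomial approximation

The space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$ with $s=\nu+d/2$, up to equivalence of norms [22]. With $\nu_0=\min(\nu,1/2)$, Sobolev embedding gives

$$|f(x)|\le C\|f\|,\qquad |f(x)-f(x')|\le C\|f\|\,\|x-x'\|_2^{\nu_0}.\tag{2}$$

For a cube $Q$ of side $r_Q$, let $\psi_Q(x)\in\mathbb R^n$ list the monomials of degree less than $s$, in coordinates that map $Q$ onto the unit cube. Then $\sup_Q|W\psi_Q|$ and $\|W\|$ agree up to constants.

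Let $\Pi_Qf$ be the $L^2(Q)$ projection of $f$ onto these polynomials. For the partition of $[0,1]^d$ into cubes of side $r$, the Bramble–Hilbert lemma for integer or fractional order [23] gives

$$\sum_Q\sup_Q|f-\Pi_Qf|^2\le Cr^{2\nu}\|f\|^2.\tag{3}$$

Fix a smooth $\chi$ that is supported in $(0,1)^d$ and equals one on the *core* $[1/4,3/4]^d$. Let $\chi_Q$ be its copy on $Q$. For non-overlapping cubes of side $r\le1$,

$$\Big\|\sum_Q\chi_QW_Q\psi_Q\Big\|^2\le Cr^{-2\nu}\sum_Q\|W_Q\|^2.\tag{4}$$

Indeed, for integer $m\ge0$ the squared $H^m$ norm is at most $C_mr^{d-2m}\sum_Q\|W_Q\|^2$, and one interpolates between $m=0$ and $m=\lceil s\rceil$. These estimates hold channel by channel, so their constants do not depend on $D$.

## 3 Online embedding with an ensemble of charts

The embedder divides the latent cube into a few subcubes and grows a multiscale decoder in each. A polynomial piece is never changed once it has been chosen. The input is a norm bound $1\le B\le T$, together with one of two modes.

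- **(m1) Exact mode.** Here $D\le T$ and $\epsilon=0$. Choose an integer $1\le J\le\log T$ and put $k=D$.
- **(m2) Dimension-free mode.** Here $D$ is arbitrary, $\delta\in(0,1)$ and $\epsilon\in[1/T,1]$. Put $J=\lceil12s/(\nu_0\delta)\rceil$ and $k=\lceil C/\epsilon^2\rceil$.

Set $b=4\lceil T^{3/(\nu_0J)}\rceil$ and $\beta_0=CJb^{2s}B^2$. The *budget* is $\beta=\beta_0$ in (m1) and $\beta=C\beta_0/\epsilon^2$ in (m2). The constants are those required in Sec. 7.3. Note that $b^J,k,\beta\le T^C$.

### 3.1 Trees, routes and charts

The *cells* of level $j=0,\dots,J$ are the grid cubes of side $b^{-j}$ in $[0,1]^d$. They form a tree under inclusion. A leaf is *admissible* if it lies in the core of each of its strict ancestors, and its center is then a *site*. Admissible leaves have total volume $2^{-dJ}$. At a site $\xi$, the value $\chi_Q(\xi)$ is one if $\xi\in Q$ and zero otherwise.

A *tree decoder* $g$ is a collection of matrices $W_Q\in\mathbb R^{D\times n}$, with

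$$g(\xi)=\sum_{Q\ni\xi}W_Q\psi_Q(\xi),\qquad \operatorname{cost}(g)=\sum_Qr_Q^{-2\nu}\|W_Q\|^2.$$

Matrices are drawn from a finite list. A *label* contains a $k\times n$ matrix $A$ with entries in $T^{-3}k^{-1/2}\mathbb Z$ and $\|A\|_F^2\le\beta$. It represents $W=EA$, where $E$ depends on the mode.

- In (m1), the columns of $E$ are a fixed basis of $\mathbb R^D$ that is orthonormal for $|\cdot|$. Every label is always *available*.
- In (m2), the label also names at most $k$ slots. The columns of $E$ are the Gram–Schmidt basis of their observations, padded with zeros. The label is available once those observations have arrived.

There are at most $T^{Ck}$ labels. Using a label on $Q$ incurs the *charge* $r_Q^{-2\nu}\|A\|_F^2$. This charge is known in advance and is at least $r_Q^{-2\nu}\|W\|^2$.

A *route* $\pi$ is a site together with a label for every cell containing it. Its value $v(\pi)$ is the sum of the labeled polynomials at that site. It is available when all its labels are. A *chart* is a set of routes that agree on shared cells, and whose labeled cells have total charge at most $\beta$.

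### 3.2 Selectors and the embedding rule

Let $\mathcal F$ be a family of subsets of a finite set, closed under taking subsets. At slot $t$, a *selector* sees a gain function $\gamma_t$ with values in $\{0,\dots,T^2\}$. It then picks at most one element and earns its gain. The set of all elements it has picked must remain in $\mathcal F$. It is *$\alpha$-competitive* if, on every fixed gain sequence, its expected total gain is at least $\mathrm{OPT}/\alpha$, where

$$\mathrm{OPT}=\max_{F\in\mathcal F}\sum_t\max_{\pi\in F}\gamma_t(\pi).$$

We apply this to the family of charts, with

$$\gamma_t(\pi)=\big\lfloor T^2(1-|y_t-v(\pi)|^2)_+\big\rfloor\tag{5}$$

for available routes, and gain zero for the others.

> **Algorithm 1.** Online embedding with norm bound $B$
>
> 1. Assign $N$ independent selectors to non-overlapping subcubes of side $1/\lceil N^{1/d}\rceil$.
> 2. At slot $t$, receive $y_t$, form (5), and set $h=0$ and $\hat x_t=0$.
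> 3. For $i=1,\dots,N$, give selector $i$ the gains $(\gamma_t-h)_+$. If it picks $\pi$ with $\gamma_t(\pi)>h$, set $h=\gamma_t(\pi)$ and let $\hat x_t$ be the image of the site of $\pi$ in subcube $i$.
> 4. Output $\hat x_t$ and proceed to the next slot.

The selectors are those of Lemma 1 below, and $N=\lceil3\alpha M\log T\rceil$ with $\alpha$ and $M$ from Lemmas 1 and 2.

## 4 Regret analysis

The first lemma says that a good chart can be grown online. The second says that a few charts reproduce any benchmark, using only labels that are available in time.

**Lemma 1.** *The family of charts has an $\alpha$-competitive selector with $\alpha=(Ck\log T)^{9(J+1)}$ and running time $T^{CkJ}$.*

**Proof:** See Sec. 7.2.

**Lemma 2.** *Under (as1)–(as2), let $\|f\|\le B$ and let $X$ be any embedding. There are $M$ charts such that, whenever $|y_t-f(x_t)|\le1$, one of them contains a route $\pi$ that is available at slot $t$ and satisfies*

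$$|y_t-v(\pi)|^2\le(1+\epsilon)|y_t-f(x_t)|^2+C/T^2.$$

*One can take $M=\lceil C^J\log T\rceil$ in (m1) and $M=\lceil(\epsilon^{-1}\log T)^C\rceil$ in (m2).*

**Proof:** See Sec. 7.3.

The following table gives the norm overhead $\rho$ and the total number of real arithmetic operations.

| Mode | Overhead $\rho$ | Running time |
|---|---|---|
| (m1) | $(D\log T)^{CJ}\,T^{C/J}$ | $T^{CDJ}$ |
| (m2) | $C\epsilon^{-C}T^\delta$ | $D\,T^{C/\epsilon^2}$ |

**Theorem 1.** *Under (as1)–(as2), in either mode, Algorithm 1 runs in the stated time. It produces a smooth decoder $\hat f$, supported in $(0,1)^d$, with $\|\hat f\|^2\le\rho B^2$. For every embedding $X$ and every $f$ with $\|f\|\le B$,*

$$\mathbb E\,L(\hat f,\hat X)\le(1+\epsilon)L(f,X)+C/T.$$

*The reconstruction $\hat f(\hat x_t)$ is already known at slot $t$, and its squared error is at most one.*

**Proof:** See Sec. 7.4.

In (m1), the choice $J=\lceil\sqrt{\log T/\log(D\log T)}\,\rceil$ yields

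$$\rho\le\exp\!\big(C\sqrt{\log T\,\log(D\log T)}\big).\tag{6}$$

This is $T^{o(1)}$ whenever $D=T^{o(1)}$. The next theorem removes the need to know $B$.

**Theorem 2.** *Under (as1)–(as3), in either mode, there is a randomized online embedder such that, for all $f$ and $X$,*

$$\mathbb E\,\Lambda(\hat X)\le(1+\epsilon)L(f,X)+\lambda\rho\,(1+\|f\|^2),\tag{7}$$

$$\mathbb E\,\mathcal R(f,X)\le\frac{\epsilon L(f,X)}{2\sigma_n^2}+\frac{\rho\,(1+\|f\|^2)}{2\sigma_\theta^2}+C\Big(\frac T\lambda\Big)^{d/(2s)}\log T.\tag{8}$$

*The overhead and running time are as in the table, with larger constants.*

**Proof:** See Sec. 7.5.

A learner that is told the benchmark inputs satisfies (8) with $\epsilon=0$ and $\rho=1$; compare [3]. Hence, in the exact mode, hiding the inputs changes this bound only by the factor $\rho$. For fixed $\sigma_n$, bounded $\|f\|$, $D=T^{o(1)}$ and $\lambda=T^{d/(2s+d)}$, (6) and (8) give

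$$\mathbb E\,\mathcal R(f,X)\le T^{d/(2s+d)+o(1)}.\tag{9}$$

**Remark 1.** One can run this embedder for each Matérn kernel and magnitude in a dictionary $\mathcal K$, and combine the experts with the Bayesian weights of [2], initialized uniformly. The weight updates telescope, so the ensemble loss exceeds that of any expert by at most $D^{-1}\log|\mathcal K|$.

**Remark 2.** Decoders from a Gaussian RKHS, and finite sums of Fourier features, agree on the cube with members of every $H^s$. They are therefore valid benchmarks. The learner's own kernel must satisfy (as1).

## 5 Lower bounds

The exponent in (9) cannot be improved in this model, even by an offline embedder.

**Theorem 3.** *Assume (as1), $\sigma_n=1$, $D\ge C\log T$, and that $T$ is large. There is a stream with $|y_t|\le1$ and a benchmark with $\|f\|\le1$ and $L(f,X)=0$ such that*

$$\mathcal R(f,X)\ge cT^{d/(2s+d)}$$

*for every embedding $\hat X$ and every $\lambda\in[1/T,T]$.*

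**Proof:** See Sec. 7.6.

Irrevocability also has a cost of its own, so the overhead in Theorem 1 cannot be a constant in general.

**Theorem 4.** *Let $d=1$, $\nu=1/2$, $D=2$, and let $T$ be large. There is a constant $B_0$ with the following property. Consider the streams satisfying (as2) that some decoder of norm at most $B_0$ fits exactly. Suppose that on each of them, the output of a randomized online embedder admits a decoder $\hat f$, chosen in hindsight, with $\|\hat f\|^2\le\rho$ and $\mathbb E\,L(\hat f,\hat X)\le T^{-1/2}$. Then $\rho\ge c\log T/\log\log T$.*

**Proof:** See Sec. 7.7.

## 6 Conclusions

For Matérn kernels and bounded streams fixed in advance, latent coordinates can be assigned on arrival with no extra latent dimensions and a small loss in decoder norm. When $C\log T\le D\le T^{o(1)}$, this determines the optimal regret exponent of the online GPLVM.

The algorithms are theoretical. Their running times have large exponents, and the dimension-free version stores the stream. Like the GPLVM objective itself, the guarantees allow nearby observations to receive distant coordinates. Three questions remain open: whether the overhead can be polylogarithmic, whether $\epsilon=0$ is possible uniformly in $D$, and whether the cost per slot can approach that of [2].

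## 7 Proofs

### 7.1 Proof of Proposition 1

Suppose the first $t\ge1$ points sit at $\hat x_1$. For $x\ne\hat x_1$, let $q=\kappa(x,\hat x_1)\in(0,1)$. The predictive mean at $x$ is $q\mu$, where $\mu=(t+1)^{-1}\sum_{t'\le t}y_{t'}$. The predictive variance is $w(q)=2-q^2t/(t+1)\in[1,2]$. The greedy rule minimizes

$$F(q)=|y_{t+1}-q\mu|^2/w(q)+\log w(q).$$

Put $a=1/5$ and $\Delta=w(q)-w(1)\ge(1-q)/2$. Since $|\mu|\le a$,

$$F(q)-F(1)\ge-4a^2(1-q)-4a^2\Delta+\Delta/2\ge(1/2-12a^2)\Delta>0.$$

Thus $\hat x_{t+1}=\hat x_1$. On a stream alternating between $y$ and $-y$ with $|y|=a$, we get $\Lambda(\hat X)=T/25$. A decoder of constant norm fits this stream exactly, and (1) completes the proof. ∎

### 7.2 Proof of Lemma 1

Choose an integer $\Gamma\le Ck\log T$ such that $2^{\Gamma-1}$ is at least $T^3$, $b^d$ and the number of labels. We prove three rules for combining families $\mathcal F_1,\dots,\mathcal F_P$. In each rule, $P\le2^{\Gamma-1}$ and every family has an $\alpha$-competitive selector. All selectors use independent randomness.

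**Sum rule.** *The family $\{F_1\cup\dots\cup F_P:F_i\in\mathcal F_i\}$ has an $(\alpha+1)$-competitive selector.*

Put $h_t^0=0$. Give selector $i$ the gains $(\gamma_t-h_t^{i-1})_+$, and let $h_t^i$ be $h_t^{i-1}$ plus the gain it earns. Output the best of the picks, whose gain is $h_t^P$. For any $F_i\in\mathcal F_i$,

$$\max_{\pi\in\cup_iF_i}\gamma_t(\pi)\le h_t^P+\sum_i\max_{\pi\in F_i}(\gamma_t(\pi)-h_t^{i-1})_+.$$

The input of selector $i$ is independent of its own randomness. Writing $H^i=\sum_th_t^i$, we obtain

$$\mathrm{OPT}\le\mathbb EH^P+\alpha\sum_i\mathbb E(H^i-H^{i-1})=(1+\alpha)\mathbb EH^P.$$

**Choice rule.** *The family $\mathcal F_1\cup\dots\cup\mathcal F_P$ has an $8\Gamma^4\alpha$-competitive selector.*

Simulate all $P$ selectors on the original gains. Draw $a,a',a''$ independently and uniformly from $\{0,\dots,\Gamma-1\}$, and draw $R$ uniformly from $\{1,\dots,2^{a''}\}$. Put $z=2^aa'/\Gamma$. Follow the $R$th simulation whose cumulative gain reaches $z$, starting with the slot in which it does so. Break ties by index.

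Condition on the simulations, and let $G$ be their largest final gain. We may assume $1\le G\le T^3$. Let $n(z)$ count the simulations with final gain at least $z$.

With probability $1/\Gamma$, we have $G/2<2^a\le G$. Then $n(0)<2^\Gamma$ and $n(2^a)\ge1$, so some value of $a'$ satisfies $n(z+2^a/\Gamma)\ge n(z)/2$. For that value, some $a''$ satisfies $n(z)\le2^{a''}<2n(z)$. All three guesses are correct with probability at least $\Gamma^{-3}$.

Given correct guesses, with probability at least $1/4$ we follow a simulation that reaches $z+2^a/\Gamma$. It had earned at most $z$ before we joined it, so we earn at least $G/(2\Gamma)$. The rule follows because $\mathbb EG\ge\mathrm{OPT}/\alpha$.

**Budget rule.** *Suppose $\mathcal F_i(w)$ increases with $w$ and has an $\alpha$-competitive selector for every $w\ge0$. Then*

$$\Big\{\bigcup_iF_i:\ F_i\in\mathcal F_i(w_i),\ \sum_iw_i\le w\Big\}$$

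*has a $27\Gamma^5\alpha$-competitive selector.*

Draw $a$ uniformly from $\{0,\dots,\Gamma-1\}$. Assign the indices independently and uniformly to $2^a$ groups. Apply the choice rule to the families $\mathcal F_i(2^{-a}w)$ within each nonempty group, and the sum rule across groups. This respects the budget.

Fix an optimal solution, and attribute the gain of each slot to one index that attains it. This writes $\mathrm{OPT}=\sum_iV_i$. Define the class of $i$ as the largest $a\le\Gamma-1$ with $w_i\le2^{-a}w$. Class $a$ has at most $2^{a+1}$ members. For $a<\Gamma-1$ this follows from the budget, and for $a=\Gamma-1$ from the bound on $P$.

Given $a$, keep in each group the class-$a$ index with the largest $V_i$. This solution is feasible for the combined selector. Its value is at least $\sum_{i\text{ in class }a}V_i/N_i$, where $N_i$ counts the class-$a$ indices in the group of $i$. Since $\mathbb EN_i\le3$, Jensen's inequality and averaging over $a$ give expected value at least $\mathrm{OPT}/(3\Gamma)$. The competitive ratio is thus at most $3\Gamma(8\Gamma^4\alpha+1)\le27\Gamma^5\alpha$.

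**Recursion.** Fix a cell, labels for its strict ancestors, and a budget for its subtree. A chart within that subtree chooses one affordable label for the cell and divides the remaining budget among the children. Its selector is therefore a choice rule applied to budget rules. At a leaf, it is a choice among single routes.

Each level multiplies the ratio by at most $216\Gamma^9\le(2\Gamma)^9$. Every pair consisting of a cell and labels along its path is simulated once, and there are at most $T^{CkJ}$ such pairs. ∎

### 7.3 Proof of Lemma 2

The constructions in this proof use the benchmark. They only establish that suitable charts exist, and the embedder does not carry them out.

**Step 1: Multiscale decomposition.** For $u$ uniform on $[-1,1]^d$, the point $x_t+u$ lies in an admissible leaf with probability $2^{-d(J+1)}$. By a union bound, some list of $\lceil2^{d(J+1)}\log(2T)\rceil$ shifts serves every $t$. Assign each slot to a shift that serves it, and let $\xi_t$ be the corresponding site.

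For each shift, let $f_u=f(\cdot-u)$, which has the same norm as $f$. Define a tree decoder $g$ by

$$W_Q\psi_Q=\Pi_Qf_u-\Pi_{Q'}f_u,$$

where $Q'$ is the parent of $Q$ and the second term is absent at the root. By (3), each level $j\ge1$ costs at most

$$Cb^{2\nu j}\big(b^{-2\nu j}+b^db^{-2\nu(j-1)}\big)B^2\le Cb^{2s}B^2.$$

The root costs at most $CB^2$, so $\operatorname{cost}(g)\le\beta_0$. The pieces telescope, and (2)–(3) give

$$|g(\xi_t)-f(x_t)|\le CBb^{-\nu_0J}\le C/T^2.\tag{10}$$

In mode (m1), proceed directly to Step 4.

**Step 2: Coefficients from past observations.** In mode (m2), $J$ is a constant. Fix one decoder $g$, and let $I$ be the set of its slots with $|y_t-f(x_t)|\le1$. Put $e_t=y_t-g(\xi_t)$. Let $\tau_t$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $|e_t|+1/T$. Then $1/T\le\tau_t\le C$. Put $a_Q=\|W_Q\|+r_Q^s$, so that

$$T^{-C}\le a_Q\le T^C,\qquad \sum_Qr_Q^{-2\nu}a_Q^2\le2\beta_0+2(J+1)\le C\beta_0.\tag{11}$$

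Call a tree decoder *$m$-causal* on a set of slots if the following holds for each slot $t$ in the set and each $Q\ni\xi_t$: the columns of its matrix at $Q$ lie in the span of at most $m$ of $y_1,\dots,y_t$.

We claim that $I$ splits into at most $(C\log T)^{J+1}$ classes, each with a $C$-causal decoder $\tilde g$ satisfying

$$\|\tilde W_Q\|\le Ca_Q\ \text{ for all }Q,\qquad |\tilde g(\xi_t)-g(\xi_t)|\le C\tau_t\ \text{ on the class}.\tag{12}$$

*Measurements.* For a level-$j$ cell $Q$, let $\mathbf W_Q$ be the concatenation of the matrices from the root down to $Q$. It has $p=n(j+1)$ columns. A *measurement* at $Q$ is a pair $(u,z)\in\mathbb R^p\times\mathbb R^D$ with $|\mathbf W_Qu-z|\le1$.

Initially, $Q$ holds the $p$ measurements $(\mathbf e_i/a_{Q(i)},0)$, where $\mathbf e_i$ is a coordinate vector and $Q(i)$ is the cell that owns column $i$. These form its first *basis*. At slot $t\in I$, the leaf containing $\xi_t$ receives the measurement $(\Psi_t,y_t)/\tau_t$, where $\Psi_t$ stacks the vectors $\psi_Q(\xi_t)$ along the path.

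A cell keeps all its measurements and expands their $u$-parts in the $u$-parts of its basis. While some coefficient exceeds two in absolute value, it swaps that measurement for the corresponding basis element.

*Summaries.* Write the basis as the columns of matrices $(U,Z)$. Let $U''$ be the last $n$ rows of $U$, and $U'$ the remaining rows. Initially and after each swap, a non-root cell sends its parent $Q'$ the pairs

$$(U'w,Zw)/\sqrt p,\tag{13}$$

with $w$ ranging over an orthonormal basis of $\ker U''$. These are measurements at $Q'$, because

$$|\mathbf W_{Q'}U'w-Zw|=|(\mathbf W_QU-Z)w|\le\|w\|_1\le\sqrt p.$$

Updates are processed from the leaves to the root, both at initialization and within each slot.

Each swap at least doubles $|\det U|$, which starts above $T^{-C}$. Every $u$-part has Euclidean norm at most $T^C$, since (13) does not increase the largest such norm. Hence each cell swaps at most $C\log T$ times. By induction from the leaves, every $z$-part lies in the span of at most $(n(J+1))^J$ observations that have already arrived.

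*Reconstruction.* After the updates of a slot, define from the root downward

$$\tilde W_Q=(Z-\tilde{\mathbf W}_{Q'}U')(U'')^\dagger,$$

where $\dagger$ denotes the pseudoinverse and the term with $Q'$ is absent at the root. Then

$$\tilde{\mathbf W}_QU-Z=(\tilde{\mathbf W}_{Q'}U'-Z)\big(I-(U'')^\dagger U''\big).\tag{14}$$

The last factor is the orthogonal projector onto $\ker U''$.

We show by induction on the level that $|(\tilde{\mathbf W}_Q-\mathbf W_Q)u|\le C$ for every measurement held by $Q$. At the root, (14) vanishes. At any other cell, the parent holds the current pairs (13), so the induction hypothesis bounds the norm of (14) by a constant. This proves the assertion for the basis measurements. The others are combinations of these with coefficients at most two in absolute value.

Applying the assertion to the initial measurements and to $(\Psi_t,y_t)/\tau_t$ gives the two bounds in (12).

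The matrix $\tilde W_Q$ depends only on the bases at $Q$ and its ancestors, and its columns lie in the span of their $z$-parts. Classify each $t\in I$ by the $J+1$ swap counts along the path of $\xi_t$ at the end of slot $t$. Slots in one class then produce the same matrix on every cell that they share. Set all unused matrices to zero. This proves the claim.

**Step 3: From a constant factor to $1+\epsilon$.** Fix a class and its decoder $\tilde g$, and put $z_t=y_t-\tilde g(\xi_t)$. Then $|z_t|\le C\tau_t$, and $z_t$ lies in the span of at most $C$ of $y_1,\dots,y_t$.

The *stopping cell* of $t$ is the deepest $Q\ni\xi_t$ with $a_Q\ge\epsilon\tau_t$, or the root if there is none. Since $a_Q\ge1$ at the root, we have $\epsilon\tau_t\le Ca_Q$ in both cases. Subdivide the class by the value $\tau=\tau_t$ and by the level of the stopping cell.

For a stopping cell $Q$, let $\Delta_Q$ be the sum of the pieces of $g-\tilde g$ at $Q$ and its ancestors. The deeper pieces contribute at most $C\epsilon\tau$ at $\xi_t$. Therefore

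$$|z_t-e_t-\Delta_Q(\xi_t)|\le C\epsilon\tau,\qquad |\Delta_Q(\xi_t)|\le C\tau.$$

Since $\Delta_Q$ is a polynomial of degree less than $s$, its values lie in a subspace of dimension at most $n$. Cover the ball of radius $C\tau$ in that subspace by at most $(C/\epsilon)^n$ numbered balls of radius $\epsilon\tau$. Subdivide again by the number of a ball containing $\Delta_Q(\xi_t)$.

In each resulting class, every stopping cell has a vector $\mu$ with $|\mu|\le C\tau$ such that, for all of its slots,

$$|z_t-\mu|\le|e_t|+C\epsilon\tau.$$

We now replace $\mu$ by a combination of past residuals. For each class and stopping cell, start with $m=0$ and visit the slots in order. At slot $t$, while

$$|z_t-m|^2>|z_t-\mu|^2+\epsilon\tau^2,$$

replace $m$ by $(1-\eta)m+\eta z_t$. By convexity, $|z_t-m|^2\le C_1\tau^2$ throughout, for a constant $C_1\ge1$. With $\eta=\epsilon/(2C_1)$,

$$\begin{aligned}|(1-\eta)m+\eta z_t-\mu|^2&=(1-\eta)|m-\mu|^2+\eta|z_t-\mu|^2-\eta(1-\eta)|z_t-m|^2\\&\le|m-\mu|^2-\epsilon^2\tau^2/(4C_1).\end{aligned}$$

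So there are at most $C/\epsilon^2$ replacements. Subdivide a last time, by the number of replacements made at the stopping cell by the end of slot $t$. Within a final class, each stopping cell has a single vector $m$. Add it to the constant term of the piece of $\tilde g$ at that cell.

The new decoder is $(C/\epsilon^2)$-causal. Since $|m|\le C\tau\le Ca_Q/\epsilon$, (11) and (12) bound its cost by $C\beta_0/\epsilon^2$. Its squared error at slot $t$ is

$$|z_t-m|^2\le(|e_t|+C\epsilon\tau)^2+\epsilon\tau^2\le(1+C\epsilon)|e_t|^2+C/T^2.$$

Over all shifts, there are at most $(\epsilon^{-1}\log T)^C$ final classes. Running this step with $\epsilon/C$ in place of $\epsilon$, and using (10), gives the factor $1+\epsilon$.

**Step 4: Rounding.** Express each matrix in the basis $E$ of Sec. 3.1. In (m2), use the observations supplied by causality at the first slot of the class that visits the cell. The label is then available at every slot that needs it.

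Round all coefficients toward zero. The total charge is at most the cost before rounding, and values at sites change by at most $(J+1)nT^{-3}\le C/T^2$. The routes used by each decoder form a chart, and these charts satisfy the lemma. ∎

### 7.4 Proof of Theorem 1

Let $H^i$ be the sum over slots of the value of $h$ after selector $i$, with $H^0=0$. Let $V\le T^3$ be the total gain of the union of the $M$ charts in Lemma 2.

Condition on the first $i-1$ selectors. One of those charts has residual gain at least $(V-H^{i-1})/M$. Lemma 1 therefore gives

$$\mathbb E(V-H^i)\le\Big(1-\frac1{\alpha M}\Big)\mathbb E(V-H^{i-1}).$$

By the choice of $N$, we have $\mathbb EH^N\ge V-1$.

The picks of selector $i$ form a chart. Transfer its function $\sum_Q\chi_QW_Q\psi_Q$ to subcube $i$, and let $\hat f$ be the sum over $i$. Applying (4) at each level, and Cauchy–Schwarz across levels, yields

$$\|\hat f\|^2\le C(J+1)N^{2\nu/d}\,N\beta\le CJN^{2s/d}\beta.$$

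Now $b^{2s}\le CT^{6s/(\nu_0J)}$, which is at most $CT^{\delta/2}$ in (m2). Also, $N\le(D\log T)^{CJ}$ in (m1) and $N\le(\epsilon^{-1}\log T)^C$ in (m2). These estimates give the stated $\rho$. Together with Lemma 1, they also give the running times.

If slot $t$ uses route $\pi$, then $\hat f(\hat x_t)=v(\pi)$. If it uses no route, then $\hat x_t=0$ and $\hat f(\hat x_t)=0$. In both cases the reconstruction is known at slot $t$, and its squared error is at most $1-h/T^2$. Consequently

$$\mathbb E\,L(\hat f,\hat X)\le T-(V-1)/T^2\le(1+\epsilon)L(f,X)+C/T.$$

The last step uses Lemma 2 and (5). A slot excluded from Lemma 2 contributes at most one, which is less than its benchmark error. ∎

### 7.5 Proof of Theorem 2

**Adapting to the norm.** Simulate Algorithm 1 with $B=2^i$ for $i=0,\dots,\lfloor\log_2T\rfloor$, each in its own subcube. Let $\ell_t^i\in[0,1]$ be the squared error of simulation $i$ at slot $t$.

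Shrinking the domain by a factor $r\le1$ multiplies a squared norm by at most $Cr^{-2\nu}$. Hence, for any set of simulations, $\lambda$ times the squared norm of their combined decoder is at most the sum of their *prices*

$$p_i=\lambda\rho'4^i,\qquad \rho'=\rho\,(\log T)^C,$$

where $\rho$ is the overhead in Theorem 1.

We pay only for simulations that are activated. Put $u_t^{-1}=1$ and

$$S_i(t)=\sum_{t'\le t}(u_{t'}^{i-1}-\ell_{t'}^i)_+,\qquad Z_i=p_i(i\log4-\zeta_i)_+,$$

where the $\zeta_i$ are independent standard exponential variables. Simulation $i$ is active from the first slot with $S_i(t)\ge Z_i$. Let $u_t^i=\min(u_t^{i-1},\ell_t^i)$ if it is active, and $u_t^i=u_t^{i-1}$ otherwise. Simulation $0$ is always active. The embedder outputs the point proposed by an active simulation of least error.

Level $i$ saves

$$\sum_t(u_t^{i-1}-u_t^i)\ge(S_i(T)-Z_i)_+.\tag{15}$$

The variable $Z_i$ is independent of $S_i(T)$, and its distribution function is $F_i(z)=\min(1,4^{-i}e^{z/p_i})$ for $z\ge0$. Given $S_i(T)=S$, the expected saving is thus at least

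$$\int_0^SF_i(z)\,dz\ge p_iF_i(S)-p_i4^{-i}.$$

So at every level, the expected price paid exceeds the expected saving by at most $\lambda\rho'$. Moreover, (15) implies $\sum_tu_t^i\le\sum_t\ell_t^i+Z_i$.

For a given $i$, charge the full prices up to level $i$, and offset the higher prices against their savings. This gives

$$\mathbb E\,\Lambda(\hat X)\le\mathbb E\sum_t\ell_t^i+p_i\,i\log4+\sum_{i'\le i}p_{i'}+\lambda\rho'\log_2T.$$

Take the least $i$ with $2^i\ge\|f\|$. Theorem 1 and $1/T\le\lambda$ yield (7), after logarithmic factors are absorbed into $\rho$. In (m2), run the simulations with $\delta/2$ for this purpose. If no such $i$ exists, then $\lambda\|f\|^2\ge T/4$, and (7) follows from $\Lambda(\hat X)\le T$.

**The determinant.** Partition the cube at scale $r=1/\lceil(T/\lambda)^{1/(2s)}\rceil$. The scalar functions in $\mathcal H$ with $\Pi_Qf=0$ for all $Q$ form a closed subspace of codimension at most $nr^{-d}$. By (3), its reproducing kernel has diagonal at most $Cr^{2\nu}$ on the cube.

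Thus $K_{\hat X}$ is the sum of two positive semidefinite matrices, one of rank at most $nr^{-d}$ and one of trace at most $CTr^{2\nu}$. It follows that

$$\log\det(I+K_{\hat X}/\lambda)\le nr^{-d}\log(1+T/\lambda)+CTr^{2\nu}/\lambda\le C(T/\lambda)^{d/(2s)}\log T.$$

Substituting this and (7) into (1) proves (8). ∎

### 7.6 Proof of Theorem 3

Put $q=\lfloor T^{1/(2s+d)}\rfloor$, $P=q^d$, $m=\lfloor T/P\rfloor$ and $a=c_0q^{-s}$. Let $\Xi$ be a random $P\times D$ sign matrix with rows $\zeta_i$. The stream repeats each $a\zeta_i$ exactly $m$ times and is padded with zeros.

On the grid of cubes of side $1/q$, the decoder $\sum_i\chi_{Q_i}a\zeta_i$ fits the stream exactly. By (4), its norm is at most one for small $c_0$. Also, $ma^2\ge c_1$ for a constant $c_1\in(0,1]$.

Fix any embedding. Then $2\mathcal R=\Lambda(\hat X)+\log\det(I+K_{\hat X}/\lambda)$, and deleting the padding increases neither term. For each $i$, move all $m$ copies to the position of one copy chosen uniformly at random. This preserves the expected error of any fixed decoder. It does not increase the expected log-determinant, which is concave in the operator $\sum_t\kappa(\cdot,\hat x_t)\otimes\kappa(\cdot,\hat x_t)$.

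Hence there are $P$ positions, with kernel matrix $K'$ and $A=(I+mK'/\lambda)^{-1}$, such that

$$2\mathcal R\ge\frac{ma^2}D\operatorname{tr}(\Xi^\top A\Xi)-\log\det A\ge c_1\Big[\frac1D\operatorname{tr}(\Xi^\top A\Xi)+P-\operatorname{tr}A\Big].\tag{16}$$

For a random sign vector $\zeta$ and a fixed matrix $H$, the Hanson–Wright inequality [24] states that

$$\Pr\big(|\zeta^\top H\zeta-\operatorname{tr}H|>z\big)\le2\exp\!\big(-c\min(z^2/\|H\|_F^2,\ z/\|H\|_{\rm op})\big).$$

Apply it to $H=I_D\otimes A$ for a fixed $0\preceq A\preceq I$. It gives $D^{-1}\operatorname{tr}(\Xi^\top A\Xi)\ge\operatorname{tr}A-P/4$, except with probability $2e^{-cPD}$.

Since $\kappa$ is Hölder continuous, gridding the positions and $\lambda$ gives $T^{CP}$ matrices that approximate every possible $A$ within $1/8$ in operator norm. For $D\ge C\log T$, a union bound provides one $\Xi$ with $D^{-1}\operatorname{tr}(\Xi^\top A\Xi)\ge\operatorname{tr}A-P/2$ for all possible $A$. Then (16) gives $\mathcal R\ge c_1P/4$. ∎

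### 7.7 Proof of Theorem 4

Distances in this proof are Euclidean. Let $S$ be the largest integer with $S^{2S+1}\le T^{1/8}$, so that $S\ge c\log T/\log\log T$.

Stage $j=1,\dots,S$ presents $n_j=S^{2(S+1-j)}$ points $(u,h_j)$, where $h_j=1/(Sn_j)$ and the abscissas $u$ are independent and uniform on $[0,1]$. The stream is padded with repetitions, which we ignore. A curve along the horizontal axis, with a vertical detour to each point, has length at most $1+2\sum_jn_jh_j=3$. Its constant-speed parametrization extends to a decoder of norm at most a constant $B_0$.

By Markov's inequality, with probability $1-o(1)$ every reconstruction error is at most $h_1/16$. Call this event $\mathcal E$.

Sort the points by latent coordinate, breaking ties by arrival. Call a stage-$j$ point *regular* if its immediate predecessor exists, belongs to a stage at most $j$, and lies at latent distance $g\le10/n_j$. At least $0.8n_j$ points of stage $j$ are regular, because later stages contain at most $2n_j/S^2$ points.

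Put $\theta=1/100$. A regular point is *cheap* if the integral of $\|\hat f'\|_2^2$ between it and its predecessor is at most $\theta^2/n_j$. Let $\phi_j$ be the fraction of stage-$j$ points that are cheap. These intervals do not overlap, so

$$0.8S\le\sum_j\phi_j+C\rho/\theta^2.\tag{17}$$

By Cauchy–Schwarz, the reconstructions of a cheap point and its predecessor are within $\theta\sqrt{g/n_j}$ of each other. On $\mathcal E$, there are two cases.

*The predecessor belongs to stage $j$.* Then the two abscissas are within $\theta\sqrt{10}/n_j+h_1/8\le4\theta/n_j$. A given point has such a neighbor with probability at most $8\theta$.

*The predecessor is an older point $a$.* The two observations are at least $h_j/2$ apart, so their distance is at most twice that of their reconstructions. Let $G_a\ge g$ be the length of the empty latent interval to the right of $a$ just before stage $j$. Then

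$$G_a\ge w_j:=\frac1{16\theta^2S^2n_j},\qquad |u-u_a|\le2\theta\sqrt{\min(G_a,10/n_j)/n_j}.$$

Condition on the history before stage $j$, under which $u$ is still uniform. Fewer than $n_j$ gaps exceed $1/n_j$, and together they contribute probability at most $13\theta$. A gap with length in $[w_j,1/n_j]$ contributes at most $4\theta\sqrt{G_a/n_j}\le16\theta^2SG_a$.

Let $m_j$ be the total length of the gaps of the second kind. Gaps only shrink over time, and $w_{j+1}>1/n_j$. Therefore $\sum_jm_j\le1$.

Combining the two cases gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j\phi_j\Big]\le(21\theta+16\theta^2)S\le S/4.$$

Multiplying (17) by $\mathbf 1_{\mathcal E}$ and taking expectations yields $\rho\ge cS$. ∎
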